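# OGA-UCT Revisited: A Short Convergence Proof for Local State Counts, and a Counterexample for Summed Counts

Claude

*Autonomous unpublished manuscript*

## Abstract

OGA-UCT is a variant of UCT that merges equivalent search nodes while it samples. Its main theorem states that its value estimate at every state and depth has the same limit as that of UCT. We show that this depends on the state count placed inside the logarithm of the UCB rule. With the published choice, the sum of the abstract counts of a state's actions, the theorem is false, even at the root of a deterministic MDP of horizon two. We prove its entire conclusion, almost surely and for every finite MDP, when the count is instead the smallest visit count on the current path. On a tree, this is just the ordinary visit count of the state. The proof takes about a page, imports only the strong law of large numbers, and also shows that UCT with such a count converges.

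## Introduction

Domain abstractions let Monte-Carlo Tree Search (MCTS) use one sample at many nodes. OGA-UCT (Anand et al. 2016) builds its abstractions during the search, so its early merges may be wrong. Theorem 1 of that paper asserts that this does no lasting harm: at every state and depth, the estimates of OGA-UCT and of UCT (Kocsis and Szepesvári 2006) have the same limit.

The only earlier argument we know for this statement is the original proof sketch. It argues that the abstractions become sound and cites a theorem that sound abstractions preserve optimal values. It then asserts that search with sound abstractions simulates ground UCT, and appeals to the convergence of UCT.

The simulation step fails, and the theorem fails with it. A rarely visited state may share its best action with a frequently visited one. It then inherits a large count, spends its few visits exploring bad actions, and looks bad to its parent forever. **We therefore do not prove the theorem for the algorithm exactly as published. That statement is false** (Theorem 2).

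In response, we isolate two conditions on the state count under which the whole conclusion has a short proof (Theorem 1). The ordinary visit count meets them when the search graph is a tree, and the smallest visit count on the current path meets them on every finite MDP. Nothing else in the algorithm changes. The proof uses no theorem about abstractions or UCT, no simulation of one algorithm by another, and no concentration inequality.

## Background and Related Work

Fix an MDP $(S,A,\mathcal T,C,H)$ with finite $S$, $A$ and $H$, in which each state has an applicable action, and fix a root $(s_0,0)$. The *search graph* consists of the state nodes $(s,d)$ and the state-action pair (SAP) nodes $(s,a,d)$ reachable from the root. Neither algorithm has estimates at unreachable nodes.

State nodes of depth $H$ are *leaves*. The children of any other state node are its SAP nodes, which we also call its actions. The children of an SAP node are its successors of positive probability. We call the graph a *tree* if no non-leaf node has two parents. The optimal cost $v^*$ is zero at the leaves, and for other state nodes $x$ and SAP nodes $e$,

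$$v^*(x)=\min_{e\text{ action of }x}v^*(e),\qquad v^*(e)=C(e)+\sum_{x'}\mathcal T(e,x')\,v^*(x').\tag{1}$$

### Monte Carlo Tree Search (MCTS)

The search stores a growing part of the graph, initially just the root. Each stored node $z$ has a *label* $\mu(z)$, which names its abstract node. Each SAP label $u$ has a count $n_u$ and a mean return $Q_u$. In UCT, each node keeps a label of its own forever.

A trajectory starts at the root. At a stored non-leaf state node it selects an action $e$ minimizing

$$I(e)=Q_{\mu(e)}-c\sqrt{\frac{\ln m}{n_{\mu(e)}}},\tag{2}$$

stores $e$ if it is new, and samples a successor. Here $c>0$ is a constant and $m\ge1$ is the *state count*, discussed in the next section. As usual, $I(e)=-\infty$ if $e$ is untried or its count is zero.

The trajectory ends at a leaf or at a new state node, which is stored and evaluated by a rollout. Rollout steps do not count as visits. The *return* of a visited node is the total cost from that node to the horizon. For each visited SAP node $e$, the count $n_{\mu(e)}$ grows by one and the return of $e$ is averaged into $Q_{\mu(e)}$.

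The convergence of UCT is itself delicate. Shah, Xie, and Xu (2019) explain that its original proof is incomplete, and they analyze a polynomial bonus instead. Tran et al. (2026) treat graphs, with polynomial bonuses and different backups.

Closest to our Part 2 is the work of Dong, Wang, and Ross (2022), who combine backward induction with the strong law for the logarithmic bonus. We follow that plan. Their induction passes from the mean of all returns of a state to the mean over the visits arriving from one parent. This is immediate on a tree but needs justification on a general graph, so we do not rely on their theorem.

### Abstractions and MCTS

OGA-UCT approximates the ASAP abstraction (Anand et al. 2015). Two SAP nodes of equal depth are ASAP-equivalent if they have the same cost and the same distribution over classes of successors. Two state nodes of equal depth are equivalent if their actions form the same set of classes. All leaves are equivalent.

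Schmöcker, Dockhorn, and Rosenhahn (2025) give a convergence result for abstractions that merge only sibling actions, with a second UCB rule inside each class. Zhang et al. (2026) analyze counts shared among siblings. Our counterexample instead uses sharing between different states. The related difficulty of sharing statistics across transpositions is studied by Saffidine, Cazenave, and Méhat (2012).

Several of our ingredients are borrowed:

- The observation that exploration cannot starve an entire abstract SAP node comes from the sketch of Anand et al. (2016).
- Reading optimal values off the classes is the usual bisimulation induction (Givan, Dean, and Greig 2003).
- Drawing samples in advance is a standard bandit device (Lattimore and Szepesvári 2020).
- Identity (3) below is a pathwise performance-difference identity (Kakade and Langford 2002). Compare also the regret decomposition of Coquelin and Munos (2007).
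- The logarithmic bound on bad selections adapts the counting argument of Auer, Cesa-Bianchi, and Fischer (2002).

## Design Choices for the State Count

Let $k(z)$ be the number of visits to $z$ so far, including the current one. Call a node *recurrent* if it is visited infinitely often. Consider a selection at a state node $x$. The *current path* consists of the nodes of the trajectory from the root to $x$, inclusive.

**Summed Count:** Here $m$ is the sum of $n_{\mu(e)}$ over the tried actions $e$ of $x$, or $1$ if that sum is smaller. This is the published rule. Anand et al. (2016) keep counts only for abstract SAP nodes, and their discussion of Algorithm 3 obtains the count of a state by summing over its children.

**Visit Count:** Here $m=k(x)$, as in their background description of UCT.

**Path Count:** Here $m$ is the minimum of $k(z)$ over the current path. This needs one counter per node and a running minimum. On a tree, $k$ cannot increase along a path, so the path count equals the visit count.

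The proof uses two properties of a rule.

- **Growth:** $m\to\infty$ along the selections at each recurrent state node.
- **Locality:** $m\le k(z)$ for every node $z$ on the current path.

The path count is local by definition. It has growth because all sufficiently late trajectories visit only recurrent nodes. Table 1 summarizes the three rules.

| | Summed count | Visit count | Path count |
|---|---|---|---|
| Growth | yes | yes | yes |
| Locality | can fail | on trees | yes |
| OGA-UCT converges to $v^*$ | can fail, even on trees | on trees; not settled here otherwise | yes |

Table 1: State counts for OGA-UCT.

## OGA-UCT

We now restate the rest of the algorithm.

**Computing Abstractions:** A non-leaf node has the label $\bot$ until it is stored, when it receives a new private label. All leaves have one fixed label throughout. The *key* of a non-leaf state node $x$ or an SAP node $e$ is

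$$\mathrm{key}(x)=\{\mu(e): e\text{ action of }x\},\qquad \mathrm{key}(e)=\big(C(e),\ \text{the law of }\mu(x')\text{ for }x'\sim\mathcal T(e,\cdot)\big).$$

The *entries* of a key are the children's labels occurring in it. The algorithm's hash maps assign one abstract node to each key at each depth, so we identify that abstract node with the key, tagged by its depth. To *refresh* a stored node $z$ is to set $\mu(z)\leftarrow\mathrm{key}(z)$.

**Updating Abstractions:** An SAP node is refreshed once it has had $K\ge1$ visits since it was stored or last refreshed. Whenever a refresh changes the label of a node, its stored parents are refreshed.

**Maintaining Q-Values and Counts:** A new label starts with count zero. An SAP node that leaves a label $u$ with $j$ holders takes a $1/j$ share of both $n_u$ and the total $n_uQ_u$ to its new label. Thus each $Q_u$ is a weighted average of returns, and is bounded by $H\max|C|$.

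**Values:** Once $\mu(x)$ is a set of SAP labels with positive counts, its value after $N$ trajectories is $V^N_{OGA}(\mu(x))=\min_{u\in\mu(x)}Q_u$. Likewise, $V^N_{UCT}(x)$ is the least Q-value among the actions of $x$. Leaves have value zero.

**Conventions:** The source does not define its state values explicitly. Both of our theorems also hold if they are read as mean returns, as we note after each proof. Its pseudocode omits the addition of $C(e)$ to the return, which we restore. Its state key ranges over all actions, and we write $\bot$ for the untried ones. This keeps partly and fully expanded states apart, as in the description by Schmöcker, Dockhorn, and Rosenhahn (2025). Finally, its SAP key omits unstored successors and leaves. That is equivalent to our key, since the omitted probability is determined by the rest.

## Characteristics of OGA-UCT

**Theorem 1.** *Run OGA-UCT and UCT on a finite MDP with a finite horizon, each with a state count that has growth and locality. For example, use the path count on any such MDP, or the visit count when the search graph is a tree. Let $c>0$, $K\ge1$, the tie-breaking and the rollout policy be arbitrary. Then almost surely, for every state node $x=(s,d)$ of the search graph,*

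$$\lim_{N\to\infty}V^N_{OGA}(\mu(x))=v^*(x)=\lim_{N\to\infty}V^N_{UCT}(x).$$

**Proof.** For each path from the root to an SAP node $e$, draw in advance an infinite list of independent samples from $\mathcal T(e,\cdot)$. A trajectory that follows this path takes the next unused sample as its successor. This does not change the law of the run.

There are finitely many lists. By the strong law of large numbers, almost surely the frequencies in every list converge to the transition probabilities. Fix a run in which they do. The rest of the proof is deterministic.

First note that the labels eventually stop changing. This is true of the leaves. Once it is true of the children of $z$, the key of $z$ is constant, so its label changes at most twice more, once by storage and once by a refresh. Each node thus has a *final* label. After the last change there are no more rollouts or transfers of statistics.

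Call a label *live* if it is the final label of a recurrent node. In particular, $\bot$ is not live.

**Part 1: Every final label is live, and determines the optimal cost of its holders.**

*(a) The children of a recurrent node have live final labels.* For a recurrent SAP node, one of its lists is used infinitely often, so all its children are recurrent.

A recurrent non-leaf state node has a recurrent action $f$, and $n_{\mu(f)}\to\infty$. Suppose another of its actions $e$ has a final label that is not live. Then eventually either $I(e)=-\infty$ or $n_{\mu(e)}$ is a positive constant. In the second case, growth and the boundedness of the Q-values give

$$I(f)-I(e)=Q_{\mu(f)}-Q_{\mu(e)}+c\sqrt{\ln m}\,\big(n_{\mu(e)}^{-1/2}-n_{\mu(f)}^{-1/2}\big)\to\infty .$$

In both cases $f$ eventually stops being selected, a contradiction.

*(b) Every live non-leaf label is a key whose entries are live.* By (a), it suffices to show that a recurrent non-leaf node $z$ ends with $\mu(z)=\mathrm{key}(z)$. If $z$ is an SAP node, this holds because $z$ is refreshed infinitely often.

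If $z$ is a state node, its actions have live final labels. These are keys by the previous case, so they were acquired by refreshes. The last of these label changes caused a refresh of $z$, and the key of $z$ never changed afterwards.

*(c) If a node $z$ ever holds a live label $\ell$, then from that moment $z$ and all its descendants hold live labels that never change, and $v^*(z)$ is determined by $\ell$.* We use induction from the leaves, where the claim is clear.

By (b), a non-leaf node $z$ acquired $\ell$ through a refresh. At that time $\mathrm{key}(z)=\ell$, so all its children held live labels, and the claim applies to them. Hence $\mathrm{key}(z)$ remains $\ell$ forever, and so does $\mu(z)$. Moreover, the labels of the children determine their optimal costs, so (1) computes $v^*(z)$ from the key $\ell$ alone.

The root is recurrent, and applying (c) to it proves Part 1. Write $v^*(u)$ for the optimal cost determined by a final label $u$.

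**Part 2: $Q_u\to v^*(u)$ for every final SAP label $u$.**

Define the *gap* of an action $f$ of $x$ as $\Delta(f)=v^*(f)-v^*(x)\ge0$. Define the *noise* of a transition from $e$ to $x'$ as $C(e)+v^*(x')-v^*(e)$, which has mean zero by (1). For a node $z$ on a trajectory without a rollout, telescoping gives

$$\text{return of }z\;=\;v^*(z)+\sum_{\text{transitions from }z\text{ on}}\text{noise}\;+\sum_{\text{selected }f\text{ strictly below }z}\Delta(f).\tag{3}$$

We use backward induction on depth. Let $z$ be recurrent, and assume the claim for the labels of all SAP nodes strictly below $z$. Sum (3) over the first $k$ visits to $z$. The finitely many trajectories with rollouts contribute an error of $O(1)$.

*The noise sums to $o(k)$.* From $z$ on, these visits use an initial segment, of length at most $k$, of each list whose path contains $z$. Along each list the average noise tends to zero.

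*The gaps sum to $O(\ln k)$.* Let $f$ be an action below $z$ with gap $\Delta>0$, and let $g$ be an optimal action of the same state node. By induction, eventually $Q_{\mu(f)}-Q_{\mu(g)}\ge\Delta/2$. Selecting $f$ requires $I(f)\le I(g)\le Q_{\mu(g)}$. So, with finitely many exceptions, each of these $k$ trajectories that selects $f$ does so when

$$n_{\mu(f)}\le\frac{4c^2\ln m}{\Delta^2}\le\frac{4c^2\ln k}{\Delta^2}.$$

The second inequality is locality. Each such selection raises $n_{\mu(f)}$ by one, and this count never decreases once the labels are final. Hence there are $O(\ln k)$ such selections.

The first $k$ returns of $z$ therefore sum to $k\,v^*(z)+o(k)$. Now let $u$ be a final SAP label at the current depth. By Part 1, its set $E$ of recurrent holders is nonempty, and all of them have optimal cost $v^*(u)$. The other holders and the period before the labels became final contribute bounded amounts, so

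$$Q_u=\frac{\sum_{e\in E}\big(k(e)\,v^*(u)+o(k(e))\big)+O(1)}{\sum_{e\in E}k(e)+O(1)}\to v^*(u).$$

This proves Part 2.

By the proof of (c), the final label of a non-leaf state node $x$ is the set of final labels of its actions. Taking the minimum gives $V^N_{OGA}(\mu(x))\to v^*(x)$.

For UCT, each label has one holder, so (a) alone shows that every node is recurrent and gives Part 1. Part 2 then applies unchanged. ∎

The estimate in Part 2 also applies when $z$ is a recurrent state node. Hence the mean return over the members of an abstract state has the same limit.

Locality was used in only one inequality. The rest of the proof therefore says something about the published algorithm too.

**Corollary.** *Run OGA-UCT with the summed count on a finite MDP with a finite horizon. Almost surely, its abstraction equals the ASAP abstraction of the search graph after finitely many trajectories, and $\liminf_N V^N_{OGA}(\mu(x))\ge v^*(x)$ for every state node $x$.*

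**Proof.** The labels become final under any count rule. After that, a recurrent non-leaf state node has an action whose count tends to infinity. So growth holds and Part 1 applies. The proof of (c) gives $\mu(z)=\mathrm{key}(z)$ at every non-leaf node, which is the recursion defining ASAP. For the inequality, follow Part 2, replacing the upper bound on the gaps by $\Delta\ge0$. ∎

## A Counterexample for the Summed Count

The inequality in the corollary can be strict.

### Domain Description

Fix $K\ge1$ and put $J=2K+32$. The MDP is deterministic and has horizon two.

- The root $r$ has an action $\alpha$ of cost $1$ leading to $y$, and an action $\beta$ of cost $0$ leading to $x$.
- The state $y$ has one action $e_y$, of cost $0$.
- The state $x$ has an action $e_x$ of cost $0$, and actions $b_1,\dots,b_J$ with distinct costs in $[3,4]$.

The search graph is a tree, $v^*(r)=0$, and $\beta$ is the only optimal action at the root.

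### Observations

**Theorem 2.** *On this MDP, for any $c>0$, tie-breaking and rollout policy, every run of OGA-UCT with the summed count has $V^N_{OGA}(\mu(r))=1$ for all large $N$. UCT with any of the three counts has $V^N_{UCT}(r)\to0$.*

**Proof.** Without sharing, all three counts have growth and locality on a tree. The claim about UCT thus follows from Theorem 1.

In OGA-UCT, only $e_x$ and $e_y$ can share an SAP label, since all other SAP nodes of equal depth differ in cost. Every other SAP node keeps its own statistics. In particular, $Q_\alpha=1$ once $\alpha$ has been tried.

We claim that $e_x$ is selected at most $K$ times. Suppose a trajectory selects it for the $(K+1)$-th time. Let $p$ and $q$ be the numbers of earlier trajectories through $\alpha$ and $\beta$, and let $t=p+q$. Untried actions have priority, so $p\ge1$ and every $b_i$ has been tried. Counting the rollout at $x$, we get $q\ge J+K+1\ge3(K+1)$.

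All returns of $\beta$ are nonnegative, and all but at most $K+1$ of them are at least $3$. Hence $Q_\beta\ge2$. Since the root selected $\beta$, rule (2) gives

$$c\sqrt{\ln t}\,\big(q^{-1/2}-p^{-1/2}\big)\ge Q_\beta-Q_\alpha\ge1.\tag{4}$$

In particular $p>q>K$. So $e_y$ has had $p-1\ge K$ visits and $e_x$ has had $K$. Both have been refreshed, and they share a label with mean $0$ and count $p-1+K\ge p$.

The counts of the $b_i$ sum to $q-1-K$. Therefore the summed count at $x$ is $t-2\ge\sqrt t$, and some $b_i$ has count at most $q/J$. For this action, (4) gives

$$I(e_x)-I(b_i)\;\ge\;c\sqrt{\tfrac12\ln t}\,\big(\sqrt J\,q^{-1/2}-p^{-1/2}\big)-4\;\ge\;\sqrt{J/2}-4\;>\;0 .$$

This contradicts the selection of $e_x$ and proves the claim.

As in the corollary, Part 1 holds for the summed count. The labels of $\alpha$ and $\beta$ are therefore live, and since they are unshared, both actions are recurrent. By the claim, $\liminf Q_\beta\ge3$. Hence the root value $\min(Q_\alpha,Q_\beta)$ is eventually $1$. ∎

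All but at most $K+1$ returns of the root are at least $1$, so reading its value as a mean return does not help. The only merge in the example is correct, yet OGA-UCT eventually prefers the wrong action forever. Soundness of the abstractions thus does not imply convergence of the values.

## Conclusions

Under growth and locality, the convergence of OGA-UCT follows from two observations. A live label records everything the Bellman equation needs, even for a holder that is never visited again. And the first $k$ visits to a node contain only $O(\ln k)$ bad selections below it.

The published summed count breaks the second observation and makes the original theorem false. The path count restores its whole conclusion on every finite MDP. We have not settled the plain visit count on graphs that are not trees, for either algorithm. Our results concern unpruned OGA-UCT as described in the source, with a constant exploration coefficient. They make no claim about its released code or its finite-time experiments.
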